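\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Binary Coding at Optimal Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximity search is simplest when the binary codeword of a datapoint is also its memory address, so that neighbors are found by flipping a few bits. Distinct addresses for $n$ points require $\lceil\log_2 n\rceil$ bits, and each further bit doubles the table.

We show that this minimum length suffices for data of low doubling dimension. Every $n$-point metric of doubling dimension at most $d_0$, where $d_0\ge2$, has an injective code of exactly $\lceil\log_2 n\rceil$ bits with the following property. Each ball $B(x,r)$ is mapped into a Hamming ball whose radius is at most $d_0^{O(1)}$ times the least radius that can hold $|B(x,2r)|$ words. One code does this for all $x$ and $r$, with no assumption on spread or density. We also give a randomized online algorithm for constant $d_0$ and one prescribed radius whose balls hold polylogarithmically many points. On any stream fixed in advance, with high probability, it assigns distinct irrevocable codewords with at most one extra bit and keeps all near pairs at constant Hamming distance. Its memory need not be sublinear.
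\end{abstract}

\section{Introduction}
Large collections of images and documents are often searched through short binary codewords. In \emph{semantic hashing}~\cite{SH,TFW}, each object is stored at the address given by its codeword, and similar objects are retrieved by reading a small Hamming ball around that address. The table has $2^k$ cells for codes of length $k$, and the cost of a search is the volume of the ball. A constant factor in the length therefore changes the table size polynomially.

Ghashami and Abdullah~\cite{GA} ask three things of a coding scheme:
\begin{enumerate}
\item short codewords;
\item nearby codewords for similar points, without many unrelated points falling into the same neighborhood;
\item insertion of new points without recomputing old codewords.
\end{enumerate}
They study well-separated data of bounded doubling dimension, and they suggest that low doubling dimension goes together with the existence of a good codebook. Their analysis concerns a sketch of the affinity matrix and gives no guarantee on the codewords themselves.

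We prove a strong form of their suggestion. On doubling data the first two requirements can be met together, at the shortest length that keeps points distinct and at all scales at once. Under their data model the third can be met as well, at the scale of their affinity function.

\section{Background and Notation}
Logarithms are base two. We write $(X,d)$ for a metric space on $n\ge2$ points and $B(x,r)$ for a closed ball in $X$. The \emph{doubling dimension} is at most $d_0$ if every ball is covered by $2^{d_0}$ balls of half the radius. We always take $d_0\ge2$. The \emph{spread} is the ratio of the largest distance to the smallest nonzero one.

Hamming distance on $\{0,1\}^k$ is $d_H$. The volume of a Hamming ball and its inverse are
\[
V(t)=\sum_{i\le t}\binom ki,\qquad \rho(m)=\min\{t\ge0: V(t)\ge m\}.
\]
Thus $\rho(m)\le\lceil\log m\rceil$, and $\rho(m)=O(1)$ when $m=k^{O(1)}$. We use three standard facts: $V(s+t)\le V(s)V(t)$; the sequence $\log V(t)$ is concave; and $2^t\le V(t)\le(ek/t)^t$ for $1\le t\le k$.

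We also use Assouad's embedding theorem, in the quantitative form of Gupta, Krauthgamer and Lee.

\begin{fact}[\cite{Assouad,GKL}]\label{fact:assouad}
If $X$ has doubling dimension at most $d_0$, there are $2\le p\le d_0^{O(1)}$, $1\le\kappa\le d_0^{O(1)}$ and $\phi:X\to\R^p$ such that for all $x,y$,
\[
\sqrt{d(x,y)}\le\|\phi(x)-\phi(y)\|_\infty\le\kappa\sqrt{d(x,y)}.
\]
\end{fact}

\subsection{Related Works}
Locality sensitive codes~\cite{IM,Charikar,RL} draw their bits independently. With $O(\delta^{-2}\log n)$ bits they estimate all pairwise collision probabilities within $\delta$, for near and far pairs alike. However, a pair whose collision probability is bounded away from one differs in a constant fraction of the bits, and a Hamming ball of that radius has $n^{\Omega(1)}$ words. Spectral hashing~\cite{WTF} asks for balanced, uncorrelated bits that keep neighbors close. It thresholds a relaxation, with no worst-case bound for individual pairs.

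Non-expansive hashing~\cite{LS,IMRV} stores integer or grid keys in tables that are themselves lines or grids. There is an obstruction to filling such a table. Dymond, Kalu\v{z}a and Kopeck\'a~\cite{DKK} answered a question of Feige by showing that sets of $N^2$ points in $\Z^2$ admit no uniformly Lipschitz bijections onto the $N\times N$ grid.

The closest results come from embedding networks in hypercubes. Bounded-degree trees embed with constant edge length in a cube of linear size~\cite{BCLR}. Embeddings of this kind into the smallest possible cube are known for full grids of fixed dimension~\cite{MPS}, and for bounded-degree graphs with bounded treewidth or polylogarithmic extended edge bisectors~\cite{HM02,HM03}. These theorems do not cover neighbor graphs of arbitrary point sets, even in the plane. For general doubling metrics, one can write the coordinates of Fact~\ref{fact:assouad} in a Gray code. The length is then a multiple of the logarithm of the spread, and the Hamming distances do not adapt to local density.

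Several of our ingredients have earlier sources. Leighton, Newman, Ranade and Schwabe~\cite{LNRS} embed growing trees by random bit flips and spread the load over the balls of a Hamming code. Colored families of nested cubes are a standard tool of dimension theory~\cite{LaS}. Weighted labels along heavy paths are used in tree labeling~\cite{AGKR}, and our online clusters are a form of ball carving~\cite{GKL}.

\subsection{Our Result}
Let $k=\lceil\log n\rceil$. Theorem~\ref{thm:main} gives, for every metric of doubling dimension at most $d_0$, an injective $f:X\to\{0,1\}^k$ such that
\begin{equation}\label{eq:main}
d_H(f(x),f(y))\le C\Big(\rho\big(|B(x,(1+\eps)d(x,y))|\big)+\log\tfrac1\eps\Big),
\qquad C=d_0^{O(1)},
\end{equation}
for all $x\ne y$ and all $0<\eps\le1$. The code has no bandwidth or neighborhood-size parameter, and it does not depend on $\eps$. Taking $\eps=1$ and $C$ an integer gives the following.
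\begin{enumerate}
\item \emph{Balls have nearly the smallest possible images.} The image of $B(x,r)$ lies within distance $C\rho(|B(x,2r)|)$ of $f(x)$. Every injective code of this length needs radius at least $\rho(|B(x,r)|)$.
\item \emph{Search is output sensitive.} Let $m=|B(x,2r)|$. All of $B(x,r)$ is found by reading at most $V(\rho(m))^C\le((k+1)m)^C$ cells of a table with fewer than $2n$ cells. For constant $d_0$ and polylogarithmic $m$, flipping $O(1)$ bits is enough.
\item \emph{The bits can be perfectly balanced.} If $n=2^k$ then $f$ is a bijection, so its bits are balanced and mutually independent over the data. For $X$ in an integer grid of fixed dimension, this bijection is uniformly Lipschitz, in contrast with~\cite{DKK}.
\end{enumerate}

Theorem~\ref{thm:online} is an online version for one radius whose balls hold polylogarithmically many points. It covers the model of~\cite{GA}, with the points in any order. Section~\ref{sec:limits} shows that $C$ must grow at least linearly with $d_0$, that the ball in~\eqref{eq:main} must be enlarged, and that~\eqref{eq:main} cannot be maintained online in general.

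Both theorems bound Hamming distances from above. A particular far pair may receive nearby codewords, and injectivity limits the number of such pairs.

\section{Setup and Algorithm}
We first describe each point by a set of symbols, chosen so that similar points share most of their symbols. We then hash the symbols into $k$ bits.

\subsection{Model and Setup}\label{sec:model}
In the \emph{offline} setting the whole metric is given. In the \emph{online} setting points arrive one at a time, and each must receive its final codeword before the next arrives. The stream is arbitrary but is fixed before the algorithm draws its random bits. The online algorithm knows $k$, $d_0$, a radius $r$ and a constant $\gamma$, and we assume:
\begin{enumerate}
\item the points of the stream have doubling dimension at most $d_0$;
\item every ball of radius $r$ holds at most $k^\gamma$ of them.
\end{enumerate}
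In~\cite{GA}, the affinity is $\exp(-\|x-y\|^2/\sigma^2)$ and points are at least $0.1\sigma/\log n$ apart. Our second assumption then holds with $r=\sigma\log n$ and $\gamma=O(d_0)$. This radius includes every pair of affinity at least $\exp(-\log^2n)$.

Let $|X|\le2^k$ and let $a\ge2$ be an integer. An \emph{$a$-system} on $X$ has two parts.
\begin{itemize}
\item Each point $x$ holds a set $\Gamma(x)$ of at most $ak$ symbols, called \emph{tokens}. For every finite set $U$ of tokens and every integer $t\ge0$,
\begin{equation}\label{eq:tokens}
\big|\{x:|\Gamma(x)\setminus U|\le t\}\big|\le(k+|U|)^a\,V(t)^a.
\end{equation}
\item There are $k$ partitions $\pi_1,\dots,\pi_k$ of $X$ whose classes have size at most $2^{k/10}$. The class of $x$ is $\pi_i(x)$.
\end{itemize}
The \emph{disagreement} of two points is
\[
\Delta(x,y)=|\Gamma(x)\,\triangle\,\Gamma(y)|+|\{i:\pi_i(x)\ne\pi_i(y)\}|.
\]

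\subsection{Token Coding Algorithm}\label{sec:alg}
Assume $k\ge a^{c_0}$, where $c_0$ is a large absolute constant. Put
\[
h=\lfloor k/2\rfloor,\qquad q=6a+12,\qquad D=100a^2.
\]
The first $h$ bits of a word are its \emph{head}, and the rest are its \emph{tail}.

Choose $q$ disjoint segments of the head, each of length $2^s-1$, with $s$ as large as possible. The Hamming code partitions the words of a segment into balls of radius one. A \emph{tile} is a set of heads obtained by choosing one such ball in each segment and fixing all other head bits. A \emph{bucket} is a tile together with a fixed tail. Buckets partition $\{0,1\}^k$ and have diameter at most $2q$. Since $\sqrt k\le h/(2q)\le2^s\le k$, their common size $M=2^{sq}$ satisfies
\begin{equation}\label{eq:M}
k^{3a+6}\le M\le k^{6a+12}.
\end{equation}

\begin{algorithm}[h]
\caption{Token Coding}\label{alg:code}
\begin{algorithmic}
\STATE \textbf{Input:} an $a$-system on $X$
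\STATE For each token $\tau$, let $z_\tau$ be the XOR of $D$ independent uniform unit vectors in the head
\STATE For each $i$ and each class $Z$ of $\pi_i$, draw an independent uniform bit $\xi_i(Z)$
\FOR{$x\in X$}
\STATE $g(x)=\big(\xi_1(\pi_1(x)),\dots,\xi_k(\pi_k(x))\big)\oplus\bigoplus_{\tau\in\Gamma(x)}z_\tau$
\STATE \emph{Online:} output an unused word $f(x)$ from the bucket of $g(x)$
\ENDFOR
\STATE \emph{Offline:} match the points to distinct words, with $f(x)$ in or adjacent to the bucket of $g(x)$
\end{algorithmic}
\end{algorithm}

In the online setting each random value is drawn when it is first needed. Whenever Algorithm~\ref{alg:code} succeeds, $f$ is injective and
\begin{equation}\label{eq:stretch}
d_H(f(x),f(y))\le D\,\Delta(x,y)+4q+2.
\end{equation}
We now construct systems with small disagreement. Section~\ref{sec:err} proves that the algorithm succeeds.

\subsection{Tokens for a Doubling Metric}
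Here $k=\lceil\log n\rceil$. Identify $X$ with its image in $\R^p$ under Fact~\ref{fact:assouad}. In this subsection, $\|\cdot\|$ and diameters refer to the sup norm.

\paragraph{Cubes.}
Let $b=2p+3$. For a \emph{color} $c\in\{0,\dots,p\}$ and a \emph{scale} $j\in\Z$, put
\[
G_{c,j}=b^j\Big(\Z+\frac c{p+1}\Big).
\]
Consider the points of $\R^p$ all of whose coordinates are more than $b^{j-1}$ away from $G_{c,j}$. The connected components of this set are the \emph{cubes} of color $c$ and scale $j$. They have diameter less than $b^j$.

\begin{lemma}\label{lem:cubes}
The cubes have the following properties.
\begin{enumerate}
\item[(i)] Every point lies in a cube of each scale.
\item[(ii)] Cubes of the same color are nested or disjoint.
\item[(iii)] Let $x\ne y$ and $0<\eta\le1$. Over all scales $j$ with $b^j>\eta\|x-y\|$, only $O(p\log(2/\eta))$ cubes contain exactly one of $x,y$.
\item[(iv)] A finite set of positive diameter is covered by $2^{O(p\log p)}$ cubes of smaller diameter.
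\end{enumerate}
\end{lemma}
\begin{proof}
(i) At scale $j$, grids of different colors are at least $b^j/(p+1)>2b^{j-1}$ apart. Each of the $p$ coordinates therefore rules out at most one of the $p+1$ colors.

(ii) Since $b\equiv1\pmod{p+1}$, we have $G_{c,j}\subseteq G_{c,j-1}$. The faces of a cube of scale $j$ thus have coordinates in $G_{c,i}$ for every $i<j$. So each open grid cell of color $c$ and scale $i$ is inside that cube or disjoint from it.

(iii) Fix a color. If $x$ lies in a cube of scale $i$ with $b^{i-1}\ge\|x-y\|$, then $y$ lies in the same open grid cell. Every larger cube containing $x$ then contains $y$. Hence at most one cube of such a scale contains $x$ and not $y$. There are $O(\log(2/\eta))$ other scales to consider, with at most one cube each. Now exchange $x$ and $y$ and sum over the colors.

(iv) If the diameter lies in $[b^j,b^{j+1})$, take the cubes of scale $j$ that meet the set. There are at most $(p+1)(b+2)^p$, and they cover it by (i).
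\end{proof}

\paragraph{Paths.}
Using all cubes as tokens would make the disagreement grow with the number of scales, which the number of nearby points does not control. We therefore recode long chains of cubes.

For each color $c$, form a tree $T_c$ ordered by inclusion. Its nodes are $X$, the singletons, and the distinct nonempty sets $Q\cap X$ for cubes $Q$ of color $c$. A node $A$ has at most one child with the same value of $\lfloor\log|A|\rfloor$. Joining each node to that child splits $T_c$ into \emph{paths}. Paths in different trees are regarded as different.

Let $P=(A_1\supset\dots\supset A_l)$ be a path. Put $W=|A_1|$ and $n_i=|A_i|-|A_{i+1}|$, with $A_{l+1}=\emptyset$. Define smoothed weights and positions by
\[
w_i=\max\Big\{2^{1-i}W,\ \max_j2^{-|i-j|}n_j\Big\},\qquad\theta_i=w_1+\dots+w_i.
\]
Then $w_1=W$, $1\le n_i\le w_i\le W$ and $\sum_iw_i\le5W$. Consecutive weights are within a factor of two.

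For an integer $s\ge0$, cut the real line at the odd multiples of $2^s$ into intervals closed on the left. Let $I_s(\theta)$ be the interval containing $\theta$. Position $i$ of $P$ carries the following \emph{marks}:
\begin{itemize}
\item the \emph{name} $P$, which has level $\lfloor\log W\rfloor$;
\item for each integer $s$ with $w_i\le2^s\le W$, the \emph{interval mark} $(P,s,I_s(\theta_i))$, which has level $s$.
\end{itemize}
For a node $A$ of $T_c$, walk from the root to $A$. On each path visited, collect the marks of the last position visited. Call the resulting set $\Lambda_c(A)$, and put $\Lambda(x)=\bigcup_c\Lambda_c(\{x\})$.

\begin{lemma}\label{lem:marks}
For every node $A$ of $T_c$:
\begin{enumerate}
\item[(i)] $\Lambda_c(A)$ has at most three marks of each level;
\item[(ii)] if $A'$ is a child of $A$, then $|\Lambda_c(A)\,\triangle\,\Lambda_c(A')|\le3$;
\item[(iii)] if $x\in A$, then $\Lambda_c(A)$ and $\Lambda_c(\{x\})$ agree at all levels above $\log|A|$.
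\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $W_1>W_2>\cdots$ be the values of $W$ on the paths visited. The names of these paths have distinct levels. If the walk leaves the $j$th path at position $i$, then $W_{j+1}\le n_i\le w_i$. So an interval mark of level $s$ from that path has $W_{j+1}\le2^s\le W_j$, where the lower bound is omitted for the last path. At most two paths qualify.

(ii) If $A'$ starts a new path, we add its name and at most one interval mark, because $w_1=W$. Otherwise we move from position $i$ to position $i+1$ of one path. The two ranges of $s$ differ in at most one value. If they overlap, let $s^*$ be their least common value. The interval $(\theta_i,\theta_{i+1}]$ has length at most $2^{s^*}$, so it contains at most one multiple of $2^{s^*}$. That number is an odd multiple of $2^s$ for at most one $s$. Hence at most one further mark is replaced by another.

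(iii) Only marks from the path of $A$ and from later paths can differ. Their levels are at most $\lfloor\log|A|\rfloor$.
\end{proof}

A node may have very many children, so a single tree does not give a bound like~\eqref{eq:tokens}. The next proof obtains one by moving between the trees.

\begin{lemma}\label{lem:count}
For every finite set $U$ of marks and every integer $t\ge0$,
\[
\big|\{x:|\Lambda(x)\setminus U|\le t\}\big|\le(1+|U|)\,2^{O((t+1)p\log p)}.
\]
\end{lemma}
\begin{proof}
Add the name of the root path of $T_0$ to $U$. By Lemma~\ref{lem:cubes}(iv), fix for each non-singleton node a cover by $2^{O(p\log p)}$ nodes, of any colors, with smaller diameter. We describe each point $x$ under consideration by a short record.

If $x$ lies in the first node of a path $P$, its \emph{exit} from $P$ is the last node $A_i$ of $P$ containing $x$. Suppose $x$ has $e$ marks from $P$ outside $U$. There are two ways to describe the exit.
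\begin{enumerate}
\item[(a)] Suppose none of its interval marks from $P$ is in $U$. Then $w_i>2^{-e-1}W$. Since the weights sum to at most $5W$, the pair $(P,e)$ leaves at most $2^{e+4}$ choices of $i$.
\item[(b)] Otherwise let $(P,s,I)$ be its interval mark from $P$ of lowest level in $U$. Then $w_i>2^{s-e-1}$ and $\theta_i\in I$. Positions with such weights are more than $2^{s-e-1}$ apart, and $I$ has length $2^{s+1}$. So this mark and $e$ leave at most $2^{e+4}$ choices of $i$.
\end{enumerate}

Among the paths from which $x$ has a mark in $U$, choose $P_0$ whose exit has least diameter. Record the mark in (b) if there is one, and the name $P_0$ otherwise. In either case the recorded mark is in $U$. Record also the number $e_0$ and the exit.

While the current exit is not a singleton, record a member of its cover that contains $x$. This node lies on a path $P_j$. The exit of $x$ from $P_j$ is contained in that node, so it has smaller diameter than all earlier exits. Hence $P_j$ is a new path, and by the choice of $P_0$ all marks of $x$ from $P_j$ are outside $U$. Their number $e_j$ is at least one, because the name is among them. Record $e_j$ and the exit, using (a).

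The process ends at $\{x\}$, so the record determines $x$. We have $\sum_je_j\le t$ and $e_j\ge1$ for $j\ge1$, which allows at most $2^{t+1}$ sequences $(e_j)$. For each sequence there are at most $1+|U|$ initial marks, $2^{t+4(t+1)}$ choices of exits, and $2^{O(tp\log p)}$ choices of cover members.
\end{proof}

We now merge marks into tokens, which improves a disagreement of $\log m$ to $\rho(m)$, and we supply the partitions.

\begin{lemma}\label{lem:system}
Suppose $k$ is at least a sufficiently large fixed power of $d_0$. Then $X$ has an $a$-system with $a=d_0^{O(1)}$ such that, for all $x\ne y$ and $0<\eps\le1$,
\[
\Delta(x,y)\le O(\rho(m))+d_0^{O(1)}\log(2/\eps),\qquad m=|B(x,(1+\eps)d(x,y))|.
\]
\end{lemma}
\begin{proof}
\emph{Tokens.} Put each level $s\in\{0,\dots,k\}$ into \emph{block} $\rho(2^s)$. Block $0$ has one level, and block $i\ge1$ has at most $1+\log(V(i)/V(i-1))$ levels. By concavity, any $t\le k$ blocks contain at most $t+\log V(t)\le2\log V(t)$ levels. The bound $2\log V(t)$ also holds for $t>k$.

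Split $\Lambda(x)$ by block, and regard each nonempty part as a single token. These tokens form $\Gamma(x)$, so $|\Gamma(x)|\le k+1$.

To check~\eqref{eq:tokens}, we may assume that every token in $U$ is held by some point. By Lemma~\ref{lem:marks}(i), these tokens contain $O(pk|U|)$ marks in total. A point with at most $t$ tokens outside $U$ has $O(p\log V(t))$ marks outside that collection. Lemma~\ref{lem:count} now gives~\eqref{eq:tokens} with $a=O(p^2\log p)$.

\emph{Partitions.} Put $K=\lceil2^{k/40}\rceil<n$ and $\ell=\lfloor k/(40p\log b)\rfloor\ge1$. Let $r(x)$ be the least radius at which the closed sup-norm ball about $x$ holds more than $K$ points. This function is positive and $1$-Lipschitz. Let $j(x)=\lceil\log_br(x)\rceil$.

To define $\pi_i$, take the integer $j\in[j(x),j(x)+\ell)$ congruent to $i$ modulo $\ell$. Label $x$ by the cube of scale $j$ and least color that contains it. Points with the same label form a class.

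A point labeled by a cube $Q$ of scale $j$ has $r(x)>b^{j-\ell}$. Split $Q$ into $b^{p\ell}$ boxes of side at most $b^{j-\ell}$. A box containing such a point holds at most $K$ points. So a class has size at most $Kb^{p\ell}\le2^{k/10}$.

\emph{Disagreement of tokens.} Fix $x,y,\eps$, and put $\eta=\sqrt\eps/\kappa$ and $\lambda=\log(2/\eta)$. By Fact~\ref{fact:assouad}, a point within sup-norm distance $\eta\|x-y\|$ of $x$ or $y$ is within metric distance $\eps d(x,y)$ of it. Hence
\begin{equation}\label{eq:small}
\text{the sup-norm balls of radius $\eta\|x-y\|$ about $x$ and $y$ each hold at most $m$ points.}
\end{equation}
In $T_c$, let $A$ and $A'$ be the largest nodes of size at most $m$ that contain $x$ and $y$ respectively. They are equal or disjoint. Consider a node strictly between them in the tree, other than their lowest common ancestor. It has more than $m$ points and contains exactly one of $x,y$. By~\eqref{eq:small}, it comes from a cube counted in Lemma~\ref{lem:cubes}(iii).

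The tree distances between $A$ and $A'$, summed over all colors, are therefore $O(p\lambda)$. By Lemma~\ref{lem:marks}(ii) and (iii), $\Lambda(x)$ and $\Lambda(y)$ differ in $O(p\lambda)$ marks above level $\log m$. The other levels lie in blocks $0,\dots,\rho(m)$. Thus $|\Gamma(x)\,\triangle\,\Gamma(y)|=O(\rho(m)+p\lambda)$.

\emph{Disagreement of partitions.} If $m>K$, then $V(t)\le(ek/t)^t$ gives $\rho(m)=\Omega(k)$, and there are only $k$ partitions.

If $m\le K$, then~\eqref{eq:small} gives $r(x),r(y)>\eta\|x-y\|$. These radii are then within a factor $1+1/\eta$, so $|j(x)-j(y)|=O(\lambda)$. For all but $O(\lambda)$ residues modulo $\ell$, the two points use the same scale $j$, and $b^j>\eta\|x-y\|$. By Lemma~\ref{lem:cubes}(iii), their labels differ at $O(p\lambda)$ such scales. Each residue serves at most $\lceil k/\ell\rceil=O(p\log p)$ indices $i$. So $O(\lambda p^2\log p)$ partitions separate $x$ and $y$.
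\end{proof}

\subsection{Tokens for a Stream}
\begin{lemma}\label{lem:stream}
Assume the online model, with $k$ large in terms of $d_0$ and $\gamma$. There is an $a$-system, with $a$ depending only on $d_0$ and $\gamma$, in which $\Delta(x,y)\le2^{O(d_0)}$ whenever $d(x,y)\le r$. The tokens and class labels of a point are computed deterministically when it arrives.
\end{lemma}
\begin{proof}
Rescale so that $r=1$. Put $J=\lceil4^{d_0}\rceil$, $R=2k(J+1)$, and $R_l=R+2kl$ for $0\le l\le J$. An arriving point becomes a \emph{center} if no earlier center is within distance $R$. By the doubling property, a ball of radius $2R$ holds at most $J$ centers. For a center $u$, define the $1$-Lipschitz function
\[
\delta_{u,l}(x)=\min\Big\{k,\ R_l-d(x,u),\ \min_{\text{centers $v$ before $u$}}\big(d(x,v)-R_l\big)\Big\}.
\]
Give $x$ the token $(u,l,i)$ for every integer $1\le i\le\delta_{u,l}(x)$. Once $x$ has arrived, some center is within distance $R$ of it. So later centers give it no tokens.

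For each $l$, only the first center within distance $R_l$ can give tokens to $x$. Hence $|\Gamma(x)|\le(J+1)k$, and $|\Gamma(x)\,\triangle\,\Gamma(y)|\le2(J+1)$ when $d(x,y)\le1$.

A center $v$ satisfies $|d(x,v)-R_l|<k$ for at most one $l$, and only if $d(x,v)\le2R$. So for some $l$ no center does. For that $l$, the first center $u$ within distance $R_l$ has $\delta_{u,l}(x)=k$. Thus $x$ has a token with last entry $i$ for every $1\le i\le k$.

The holders of any one token lie in a ball of radius $2R$, which has at most $(4R)^{d_0}k^\gamma$ points. This is polynomial in $k$. For $t<k$, every point counted in~\eqref{eq:tokens} holds a token of $U$, which proves that inequality. For $t\ge k$ it follows from $V(t)=2^k$.

Finally, label $x$ in $\pi_i$ by its set of tokens with last entry $i$. This set is nonempty, so the classes have size polynomial in $k$, which is at most $2^{k/10}$. Each token in $\Gamma(x)\,\triangle\,\Gamma(y)$ affects one partition, so near pairs have $\Delta(x,y)\le4(J+1)$.
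\end{proof}

\section{Error Analysis}\label{sec:err}
Fix an $a$-system with $k\ge a^{c_0}$. We show that every bucket receives almost exactly its share of the words $g(x)$. The tokens scatter each class over the tiles. Once the classes are scattered, each tail bit divides the points of a tile almost evenly.

\paragraph{Hoeffding's Inequality.}
For real numbers $c_j$, independent uniform signs $s_j$ and $u>0$,
\[
\Pr\Big[\Big|\sum_js_jc_j\Big|>u\Big]\le2\exp\Big(-\frac{u^2}{2\sum_jc_j^2}\Big).
\]

\begin{lemma}\label{lem:walk}
Let $1\le s\le h$. The XOR of $s$ or more independent uniform unit vectors in $\{0,1\}^h$ takes any given value with probability at most $(s/h)^{s/2}$.
\end{lemma}
\begin{proof}
Condition on all but $s$ of the vectors. If their XOR is a given word of weight $w$, we can assign one vector to each of its $w$ coordinates and split the rest into equal pairs. There are at most $s^{w+(s-w)/2}$ such patterns. Each occurs with probability $h^{-w-(s-w)/2}$. The total is at most $(s/h)^{(s+w)/2}$.
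\end{proof}

\begin{lemma}\label{lem:scatter}
With probability at least $1-2^{-k-1}$, for every class $Z$ of every partition and every tile $T$, at most $k^{3a}$ points $x\in Z$ have the head of $g(x)$ in $T$.
\end{lemma}
\begin{proof}
Condition on all the bits $\xi_i(Z)$. Let $\mu_t$ be the largest probability that the XOR of $t$ distinct vectors $z_\tau$ takes a given value, and let $s_0=\lfloor h/4\rfloor$. If $Dt>s_0$, Lemma~\ref{lem:walk} gives $\mu_t\le2^{-s_0}\le2^{2-k/8}$.

If $t\ge1$ and $Dt\le s_0$, put $\nu=Dt/h\le1/4$. Then $ek/t\le9D/\nu$, so
\[
V(t)^a\mu_t\le\big((9D)^a\nu^{D/2-a}\big)^t\le\nu^{Dt/4}\le(D/h)^{D/4}\le k^{-D/8}.
\]
The second step uses $(9D)^a4^{a-D/4}\le1$. The third uses that $(s/h)^s$ decreases for $0<s\le h/e$.

Let $U$ be any set of at most $ak^2$ tokens, so that $(k+|U|)^a\le k^{3a}$. Use~\eqref{eq:tokens} for $Dt\le s_0$ and $|Z|\le2^{k/10}$ for the remaining points. With~\eqref{eq:M} and $D/8\ge9a+14$, this gives
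\begin{equation}\label{eq:step}
\sum_{x\in Z,\ \Gamma(x)\not\subseteq U}M\mu_{|\Gamma(x)\setminus U|}
\le k^{6a+12}\Big(k^{3a+1-D/8}+2^{k/10+2-k/8}\Big)\le\frac1{16}.
\end{equation}

Call a sequence $x_1,\dots,x_j$ in $Z$ \emph{fresh} if each $x_i$ has $t_i\ge1$ tokens held by none of its predecessors. Reveal the token vectors in the order of the sequence. The probability that all its heads lie in $T$ is then at most $\prod_iM\mu_{t_i}$. Sum this over fresh sequences of length $k$, applying~\eqref{eq:step} from the last point to the first. The sum is at most $16^{-k}$.

There are at most $k2^k$ classes and $2^h$ tiles. So, with probability at least $1-2^{-k-1}$, no class has a fresh sequence of length $k$ with all heads in one tile.

In that event, fix $Z$ and $T$ and take a maximal fresh sequence with heads in $T$. Its tokens form a set $U$ of size at most $ak^2$. By maximality, every $x\in Z$ with head in $T$ has $\Gamma(x)\subseteq U$. Now apply~\eqref{eq:tokens} with $t=0$.
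\end{proof}

\begin{lemma}\label{lem:balance}
Let $\alpha=|X|/2^k$. With probability at least $1-2^{-k}$, every bucket contains $g(x)$ for between $(\alpha-1/k)M$ and $(\alpha+1/k)M$ points $x$.
\end{lemma}
\begin{proof}
Reveal all vectors $z_\tau$, and then reveal $\xi_1,\dots,\xi_k$ in order. We maintain a partition of the cube into \emph{regions}, starting from the whole cube. Step $i$ splits every region in half according to bit $i$. After step $h$ we merge the regions whose heads lie in the same tile. The final regions are the buckets.

If a region has $N$ words and receives the set $Y$ of points, call $\big||Y|/N-\alpha\big|$ its \emph{error}. The initial error is zero, and merging does not increase the largest error.

Consider a region of error at most one before step $i$, so that $|Y|\le2N$. The set $Y$ is already determined. Suppose each class of $\pi_i$ meets $Y$ in at most $\beta$ points. The difference between the populations of the two halves is
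\[
\sum_Z(-1)^{\xi_i(Z)}c_Z,
\]
where the numbers $c_Z$ are already determined and $|c_Z|\le|Z\cap Y|$. Thus $\sum_Zc_Z^2\le2\beta N$. By Hoeffding's inequality, the difference is at most $\sqrt{8k\beta N}$ in absolute value, except with probability $2e^{-2k}$. The error then grows by at most $\sqrt{8k\beta/N}$.

For $i\le h$, take $\beta=2^{k/10}$ and note that $N\ge2^{k/2}$. The event of Lemma~\ref{lem:scatter} is determined after step $h$. When it holds, for $i>h$ we may take $\beta=k^{3a}$, while $N\ge M\ge k^{3a+6}$. In both ranges the error grows by at most $k^{-2}$ per step. By induction it never exceeds $1/k$.

Fewer than $2^{k+1}$ regions are split. The total failure probability is therefore at most $2^{-k-1}+2^{k+2}e^{-2k}\le2^{-k}$.
\end{proof}

\begin{lemma}\label{lem:round}
In the event of Lemma~\ref{lem:balance}, the offline version of Algorithm~\ref{alg:code} succeeds. If $|X|\le(1-1/k)2^k$, so does the online version.
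\end{lemma}
\begin{proof}
In the online case no bucket receives more than $M$ points, so an unused word is always available.

For the offline case we check Hall's condition. Given a set of points, let $S$ be the union of their buckets, and put $s=\min\{|S|,2^k-|S|\}$. Apply Lemma~\ref{lem:balance} to the smaller of $S$ and its complement. Since there are $\alpha2^k$ points in total, at most $\alpha|S|+s/k\le|S|+s/k$ of them have $g(x)\in S$.

By the edge isoperimetric inequality for the cube, at least $s$ edges leave $S$. Each word has $k$ neighbors, so at least $s/k$ words outside $S$ are adjacent to $S$. The given points therefore have at least $|S|+s/k$ eligible words.
\end{proof}

\begin{theorem}\label{thm:main}
Let $(X,d)$ be an $n$-point metric of doubling dimension at most $d_0$, where $d_0\ge2$, and let $k=\lceil\log n\rceil$. There is an injective $f:X\to\{0,1\}^k$ such that, for all $x\ne y$ and all $0<\eps\le1$,
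\[
d_H(f(x),f(y))\le d_0^{O(1)}\Big(\rho\big(|B(x,(1+\eps)d(x,y))|\big)+\log\tfrac1\eps\Big).
\]
The constant in the exponent is absolute.
\end{theorem}
\begin{proof}
The ball contains $x$ and $y$, so the value of $\rho$ is at least one. If $k$ is below a suitable fixed power of $d_0$, any injection works. Otherwise run Algorithm~\ref{alg:code} on the system of Lemma~\ref{lem:system}. By Lemmas~\ref{lem:balance} and~\ref{lem:round} it succeeds with probability at least $1-2^{-k}$. The bound follows from~\eqref{eq:stretch}, since $D$ and $q$ are polynomial in $d_0$.
\end{proof}

\begin{theorem}\label{thm:online}
In the online model of Section~\ref{sec:model}, suppose at most $(1-1/k)2^k$ points arrive. A randomized algorithm assigns irrevocable $k$-bit codewords such that, with probability at least $1-2^{-k}$, they are distinct and
\[
d(x,y)\le r\quad\Longrightarrow\quad d_H(f(x),f(y))\le C
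\]
for all pairs. The constant $C$ depends only on $d_0$ and $\gamma$. In particular, $k=\lceil\log n\rceil+1$ suffices for $n$ points.
\end{theorem}
\begin{proof}
If $k$ is bounded in terms of $d_0$ and $\gamma$, hand out unused words in any order. Otherwise combine Lemmas~\ref{lem:stream}, \ref{lem:balance} and~\ref{lem:round} with~\eqref{eq:stretch}.
\end{proof}

The online algorithm keeps its centers, its random values and one counter per bucket. There may be $n$ centers, so Theorem~\ref{thm:online} does not achieve the small working memory sought in~\cite{GA}.

\section{Limits}\label{sec:limits}
We report no experiments, and we have not optimized the constants, which are large. The following examples show which features of the theorems are necessary.

\begin{proposition}
\leavevmode
\begin{enumerate}
\item[(i)] The factor $d_0^{O(1)}$ in Theorem~\ref{thm:main} cannot be replaced by $o(d_0)$.
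\item[(ii)] Even for bounded doubling dimension, the bound $d_H(f(x),f(y))=O\big(\rho(|B(x,d(x,y))|)\big)$ is not always achievable.
\item[(iii)] Even on the real line, no online algorithm with distinct codewords of length $O(\log n)$ can satisfy~\eqref{eq:main} with constant $C$ on every prefix of every stream, where balls are counted within the prefix.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Take the path metric of a $3$-regular expander, with $d_0=\log n$ and $\eps=1$. For an edge $xy$ the ball in~\eqref{eq:main} has at most ten points, so $\rho=1$ for large $n$. For an injective code, the entropies of the $k$ bits of a uniformly random point sum to at least $\log n>k-1$. Hence $\Omega(k)$ bits take each value on a constant fraction of the points. Each such bit separates $\Omega(n)$ edges, so some edge has Hamming length $\Omega(k)$.

(ii) Take the origin and the points $x_i=4^ie_i$, for $1\le i<n$, in Euclidean space. Their distances are within constant factors of those in $\{0,4,4^2,\dots\}\subset\R$, so the doubling dimension is bounded. We have $B(x_i,\|x_i\|_2)=\{x_i,0\}$. The bound would place all $n$ codewords within constant distance of $f(0)$, but such a ball has only $k^{O(1)}$ words.

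(iii) Present $0,1,4^{-1},4^{-2},\dots$ in this order. When $y$ arrives, the ball $B(0,2y)$ contains only $0$ and $y$. Again all codewords would lie within constant distance of $f(0)$.
\end{proof}

\end{document}
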